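# Best Consensus Motifs Are Hard to Find Even for Three Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

The best consensus motif (BCM) problem of Tateishi, Maruyama and Miyano asks for a PROSITE-style motif that accepts $\alpha$ and rejects $\beta$ for as many given pairs $(\alpha,\beta)$ as possible. They proved it NP-complete for the type $\Omega_1$ of symbol sets and for the type $\Omega_\infty$, which also has gaps. We determine how small the sample can be made. For every type between $\Omega_1$ and $\Omega_\infty$ that contains a gap $\Sigma^{[i,j]}$ with $i<j$, it is NP-hard to decide whether some motif accepts two given strings and rejects a third, even if all three are binary and have the same length $n$. Under the Exponential Time Hypothesis this cannot be decided in time $2^{o(n/\log^2 n)}$, while time $2^{O(n)}$ suffices for $\Omega_\infty$. For the remaining types between $\Omega_1$ and $\Omega_\infty$, any fixed number of pairs can be handled in polynomial time. We also prove, for $\Omega_\infty$ and every fixed $m\ge2$, that it is NP-hard to tell whether all $m$ pairs of a sample can be made good or only one can, where the strings may have different lengths. Hence the trivial approximation ratio $m$ is optimal for $\Omega_\infty$ unless P = NP.

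**Keywords:** computational complexity, motif discovery, consistency problem, inapproximability

## 1 Introduction

A PROSITE motif such as C-$x(2,4)$-C-$x(12)$-H-$x(3,5)$-H describes a family of proteins by a few conserved residues and the distances between them. Some distances are rigid, like $x(12)$. Others, like $x(2,4)$, may vary between two bounds, and we call these *flexible gaps*. This paper concerns the cost of allowing flexible gaps when a motif is to be found from very few sequences.

Tateishi, Maruyama and Miyano [12] formulated motif extraction as the *best consensus motif* (BCM) problem. The input consists of $m$ pairs of a positive and a negative string. A pair is *good* for a motif that accepts the former and rejects the latter, and the number of good pairs is to be maximized. They proved NP-completeness for the type $\Omega_1$, whose components are sets of symbols, and for the type $\Omega_\infty$, which also has bounded and unbounded gaps. They left two questions about $\Omega_\infty$. Can one decide in polynomial time whether all pairs can be made good, as one can for $\Omega_1$? Is there an efficient approximation algorithm with a good guarantee?

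The reduction in [12] uses a growing number of strings. So do the hardness results for consistency with regular patterns and sequences [6, 9]. For subsequences, the problem remains hard with two positive strings, or with one negative string, provided that the other side is unbounded; see [3], and [13] for related temporal queries. With both sides bounded it yields to dynamic programming. Hardness on one or two strings is known when the input constrains the pattern. Michael, Nicolas and Ukkonen [8] prescribe the number of letters and the number of occurrences of a rigid pattern. Closest to our work, Day, Kosche, Manea and Schmid [2] prove hardness and exponential lower bounds for universality and containment of sets of subsequences with *prescribed* gap constraints. In the BCM problem the number of letters and all gaps are free, so a reduction must control every way of aligning the positive strings.

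We show that a single kind of flexible gap, for example $x(1,2)$, makes the problem NP-hard for two positive strings and one negative string, all binary and of equal length. Two strings are trivial, so the number three is optimal. Without flexible gaps, every fixed number of strings is tractable. This classifies all types between $\Omega_1$ and $\Omega_\infty$ on samples of fixed size, and answers the first question negatively unless P = NP. Our strings have nearly linear length. Consequently, under the Exponential Time Hypothesis, exhaustive search for $\Omega_\infty$ on three strings is optimal up to a factor $O(\log^2 n)$ in the exponent.

As for the second question, writing down one positive string as a motif always gives one good pair. We prove that for $\Omega_\infty$ and each fixed $m\ge 2$ it is NP-hard to obtain two good pairs, even when all $m$ can be made good. This result uses strings of different lengths.

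Section 2 gives definitions and two lemmas. Section 3 proves the result on three strings and the classification of types. Section 4 treats approximation.

## 2 Motifs and Their Embeddings

Let $\Sigma$ be a fixed finite alphabet containing 0 and 1, and let $\Sigma^{[i,j]}$ be the set of strings of length at least $i$ and at most $j$. All examples are nonempty strings, and all intervals are intervals of integers. As in [12], put
$$\Omega_1=\{z\mid\emptyset\ne z\subseteq\Sigma\},\qquad \Omega_\infty=\Omega_1\cup\{\Sigma^+\}\cup\{\Sigma^{[i,j]}\mid1\le i\le j\}.$$

**Definition 1** A *standard type* is a family $\Omega$ with $\Omega_1\subseteq\Omega\subseteq\Omega_\infty$. A *flexible gap* is a set $\Sigma^{[i,j]}$ with $1\le i<j$. A *motif of type* $\Omega$ is a sequence of members of $\Omega$, called its *components*. It *accepts* the strings in their concatenation and *rejects* all others. A *yes-no sample* $S$ is a set of pairs $(\alpha,\beta)$ with $\alpha\neq\beta$. We write $\mathrm{cost}(S,\pi)$ for the number of its pairs that are good for $\pi$.

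Our reductions use binary strings, on which $z\in\Omega_1$ acts as $z\cap\{0,1\}$. Let $\pi$ accept some binary string. The components that act as a single symbol are the *letters* $\gamma_1,\dots,\gamma_r\in\{0,1\}$ of $\pi$. Every other component only confines a length to an interval, and a sum of intervals is an interval. Hence there are intervals $I_1,\dots,I_{r+1}$ of positive integers such that $\pi$ accepts a binary string exactly when it has an embedding in the following sense.

**Definition 2** An *embedding* of $\pi$ in a binary string $\xi$ is a sequence $h=(h_0,\dots,h_{r+1})$ such that

- $h_0$ and $h_{r+1}$ are the positions just before and just after $\xi$,
- $\xi[h_t]=\gamma_t$ for $1\le t\le r$, and
- each *step* $\partial h_t=h_t-h_{t-1}$ lies in $I_t$.

Given two embeddings $f,g$ of $\pi$, we say that step $t$ of a sequence $h$ is *legal* if $\partial h_t$ lies between $\partial f_t$ and $\partial g_t$, inclusive. Legal steps are positive. Since each $I_t$ is an interval, we have the following.

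**Lemma 1** *If $h$ satisfies the first two conditions of Definition 2 and all its steps are legal, then $\pi$ accepts $\xi$.*

**Example 1** The motif $\Sigma^{[1,3]}\,1\,\Sigma^{[1,3]}$ has the embedding $(0,2,6)$ in 01000 and the embedding $(0,4,6)$ in 00010. Both steps of $(0,3,6)$ are legal, so the motif accepts 00100.

Put $\delta=g-f$. We shall use two sufficient conditions for step $t$ to be legal:
$$h=f+\lambda\quad\text{and}\quad 0\le\lambda_t-\lambda_{t-1}\le\max(\partial\delta_t,0),\tag{1}$$
$$h=g-\sigma\quad\text{and}\quad 0\le\sigma_{t-1}-\sigma_t\le\max(-\partial\delta_t,0).\tag{2}$$
The next lemma lets us change the shifts $\lambda$ and $\sigma$ while respecting a period $c$.

**Lemma 2** *Let $c,k\ge1$, $y\ge0$ and $d_1,\dots,d_k$ be integers with $\sum_t d_t\ge y+ck$. There are integers $0=y_0\le\dots\le y_k=y$ such that $y_t-y_{t-1}\le\max(d_t,0)$, and each $y_t$ is a multiple of $c$ or is at least $c\lfloor y/c\rfloor$. In particular, if $c$ divides $y$, then it divides every $y_t$.*

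**Proof.** Let $Y$ consist of the integers in $[0,y]$ that are multiples of $c$ or are at least $c\lfloor y/c\rfloor$. Let $y_t$ be the largest element of $Y$ not exceeding $y_{t-1}+\max(d_t,0)$. If $y_k<y$, then $y_t>y_{t-1}+d_t-c$ for all $t$. Summing gives $y_k>y$, a contradiction. □

## 3 Three Strings Are Intractable

We first record what can be done with few strings. Part (2) below uses the familiar leftmost matching of regular patterns; see [11].

**Proposition 1** *Let $S$ have $m$ pairs and $p$ distinct positive strings, and let all its strings have length at most $n$, where $n\ge2$.*

*(1) The BCM problem for $\Omega_\infty$ is solvable in time $2^{pn}\mathrm{poly}(m,n)$.*

*(2) For a standard type without flexible gaps, it is solvable in time $n^{O(m)}$.*

**Proof.** (1) A motif with $k$ components cuts each accepted positive string into $k$ nonempty factors. If the $t$th factors all have length one, replace the $t$th component by the set of these symbols. Otherwise replace it by $\Sigma^{[i,j]}$, where $i$ and $j$ are their least and greatest lengths. Each component can only shrink, and the accepted positive strings stay accepted, so the cost does not decrease. It therefore suffices to try all ways of discarding or factorizing each positive string. There are at most $(1+2^{n-1})^p\le2^{pn}$ of them.

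(2) We test, for each nonempty subsample, whether all its pairs can be made good. A motif can be written as $B_0\Sigma^+B_1\cdots\Sigma^+B_k$ with possibly empty blocks $B_t$ of type $\Omega_1$. As in (1), we may assume that each block is the smallest one matching its chosen occurrences in the positive strings. For $k=0$ this leaves at most one candidate.

For $k\ge1$, which requires $\Sigma^+$ in the type, we search a graph of states. The state after $B_t$, for $t<k$, records where the chosen occurrence of $B_t$ ends in each positive string. For each negative string it records the length of the shortest prefix accepted by $B_0\Sigma^+\cdots B_t$, or $\infty$ if there is none. Only the shortest prefix matters, because the next component is $\Sigma^+$.

An initial state is given by the length of $B_0$. A transition chooses a block length and an occurrence in each positive string, skipping at least one symbol. This determines the block and the new entries of the negative strings. A state is successful if a last block can be chosen in the same way, as a suffix of every positive string, so that it completes a match in no negative string. There are at most $(n+2)^{2m}$ states, with at most $(n+1)^{m+1}$ choices at each. □

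Our main theorem shows that any flexible gap destroys the tractability in part (2).

**Theorem 1** *Fix $1\le i<j$. From a 3-CNF formula $\Phi$ with $\ell\ge2$ clauses, one can compute in polynomial time three distinct binary strings $\alpha_1,\alpha_2,\beta$ of a common length $O(\ell\log^2\ell)$ with the following properties.*

*(1) If $\Phi$ is satisfiable, some motif of type $\Omega_1\cup\{\Sigma^{[i,j]}\}$ accepts $\alpha_1$ and $\alpha_2$ and rejects $\beta$.*

*(2) If $\Phi$ is unsatisfiable, every motif of type $\Omega_\infty$ that accepts $\alpha_1$ and $\alpha_2$ also accepts $\beta$.*

**Proof.** The string $\alpha_1$ will consist mostly of 0's and $\alpha_2$ mostly of 1's, so a motif accepting both has few letters. The intended motifs encode truth assignments. The string $\beta$ contains windows that match the assignments falsifying a clause. Storing the falsifying assignments in one string is an idea known from [2, 7]. We need to overlap the windows to keep $\beta$ short, and to make $\beta$ match all unintended motifs as well.

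Write a clause over $x_1,\dots,x_N\in\{\mathsf F,\mathsf T\}$ as $\bigvee_{(d,b)\in Q}[x_{v+d}=b]$, where $v$ is its least variable index. Call $v$ its *base* and $Q$ its *shape*. Clauses of one shape are shifts of each other; such shifted clauses also arise in string avoidance [5]. We reduce the number of shapes by routing, a standard device in the construction of short proofs [10].

**CLAIM 1.** In polynomial time, $\Phi$ can be transformed into an equisatisfiable CNF formula $\Psi$ with $N=O(\ell\log\ell)$ variables and $O(\log\ell)$ shapes.

*Proof.* Choose $L=2^k$ with $3\ell\le L<6\ell$, and number the literal occurrences $0,\dots,3\ell-1$ clause by clause. Let $\rho$ be a permutation of $[0,L-1]$ that has the occurrences of each variable as a cycle and fixes the unused numbers. By the theorem of Beneš [1], we can compute in polynomial time permutations $\rho_1,\dots,\rho_{2k-1}$ such that $\rho=\rho_{2k-1}\circ\dots\circ\rho_1$ and each $\rho_t(z)$ differs from $z$ in at most one binary digit.

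Let $N=2kL$, and write $x_{t,z}$ for $x_{tL+z+1}$, where $0\le t<2k$ and $0\le z<L$. Take the clauses of $\Phi$ with the variable of occurrence $z$ replaced by $x_{0,z}$. Add two clauses for each of the equations
$$x_{t-1,z}=x_{t,\rho_t(z)}\quad(1\le t<2k),\qquad x_{2k-1,z}=x_{0,z}.$$
An assignment to the $x_{0,z}$ extends to a solution of these equations exactly when it is constant on the cycles of $\rho$. So satisfiability is preserved. The original clauses have at most eight shapes. In an equation, the two indices differ by $L$, by $L\pm2^b$ with $0\le b<k$, or by $(2k-1)L$. This gives $O(k)$ further shapes. □

We use four *marks*: $\mathsf S$ (start), $\mathsf A$ (anchor), $\mathsf F$ and $\mathsf T$. A *cell* is a set of marks, and it is *full* if it has all four. A *request* is a set $R$ of pairs $(v,\mu)$, where $1\le v\le N$ and $\mu$ is a mark. It *fits* a sequence of cells $Y_1\cdots Y_M$ *at* $z\in[0,M-N]$ if $\mu\in Y_{z+v}$ for all $(v,\mu)\in R$. For an assignment $x$, put
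$$R_x=\{(1,\mathsf S)\}\cup\{(v,\mathsf A),(v,x_v)\mid1\le v\le N\}.$$

**CLAIM 2.** One can construct $Y_1\cdots Y_M$ with $N\le M=O(N\log\ell)$ such that a request with at most $2N+1$ elements fits nowhere if and only if it equals $R_x$ for an assignment $x$ satisfying $\Psi$.

*Proof.* Concatenate the following blocks, separated by empty cells.

1. $N$ full cells, with $\mathsf S$ removed from the first.
2. $2N-1$ full cells, with $\mathsf A$ removed from cell $N$.
3. $2N-1$ full cells, with $\mathsf F$ and $\mathsf T$ removed from cell $N$.
4. For each shape $Q$, a block obtained from $2N-1$ full cells as follows. Remove $b$ from cell $N+d$ for each $(d,b)\in Q$. Keep $\mathsf S$ only in the cells $N-v+1$ for which $\Psi$ has a clause of shape $Q$ and base $v$.

A request that fits nowhere contains $(1,\mathsf S)$, by block 1. For every $v$ it contains $(v,\mathsf A)$, by block 2, and one of $(v,\mathsf F)$ and $(v,\mathsf T)$, by block 3. If it has at most $2N+1$ elements, it is therefore some $R_x$.

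A request $R_x$ fits no window containing an empty cell, and no window in blocks 1–3. In the block of $Q$, it fits the window beginning at cell $N-v+1$ exactly when $\Psi$ has a clause of shape $Q$ and base $v$ and $x$ falsifies it. □

We now define the strings. Put
$$e=j-i,\qquad q=2j+1,\qquad c=5q,\qquad w=cN,\qquad u=w-q,$$
$$D=(c+2)w,\qquad E=D+6w,\qquad E'=E+cM,\qquad \Delta=4eE',\qquad K=2j\Delta.$$
The numbers $w,D,E,E',\Delta$ are multiples of $c$, and $\Delta\ge E'+3D$. A cell occupies $c$ positions, and the marks have the offsets
$$o(\mathsf S)=q,\qquad o(\mathsf A)=2q,\qquad o(\mathsf F)=4q-e,\qquad o(\mathsf T)=4q+e.$$
An integer is *marked* if it is congruent modulo $c$ to one of these offsets. Let
$$U=\{q\}\cup\{(v-1)c+2q,\ (v-1)c+4q\mid1\le v\le N\},\qquad J=[\Delta+1,\Delta+w].$$
Thus $|U|=2N+1$, $\min U=q$ and $\max U=u$. The positions of all three strings are numbered $-K,\dots,K$.

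- $\alpha_1$ has 1 exactly on $U$.
- $\alpha_2$ has 0 exactly at the unmarked positions of $J$.
- $\beta$ has 1 exactly on
$$U\ \cup\ [u,D+q]\ \cup\ (U+D)\ \cup\ \{E+(z-1)c+o(\mu)\mid 1\le z\le M,\ \mu\in Y_z\}.$$

So $\beta$ contains two copies of $U$ joined by a run of 1's, followed by the cells $Y_z$. The common length is $2K+1=O(M)=O(\ell\log^2\ell)$. We shall use the following property repeatedly:
$$\text{if }y>D+u\text{ and }\beta[y]=1,\text{ then }y\text{ is marked and }E<y\le E'.\tag{3}$$

*Proof of (1).* Let $x$ satisfy $\Psi$. We specify a motif by its letters and their positions $f$ in $\alpha_1$ and $g$ in $\alpha_2$. The letters are

- the *head* $0\,1\,0^{q-1}\,1$, at positions $q-1,\dots,2q$ of $\alpha_1$,
- a 1 at each remaining position of $U$, and
- a final 0 at position $u+1$.

Call the letter at $(v-1)c+2q$ the $v$th *anchor*, and the letter at $(v-1)c+4q$ the $v$th *choice*. On the head and the anchors let $g=f+\Delta$. On the $v$th choice let $g=f+\Delta-e$ if $x_v=\mathsf F$, and $g=f+\Delta+e$ if $x_v=\mathsf T$. Under $g$, too, the final 0 immediately follows the last choice. All letters match in both strings.

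Let $I_t$ be the interval with endpoints $\partial f_t$ and $\partial g_t$. It has the form $[y,y+ke]$ with $k\ge0$. If $y-1\ge ki$, it is realized by $k$ copies of $\Sigma^{[i,j]}$ and $y-1-ki$ copies of $\Sigma$. For an inner step we have $k=0$, or else $k=1$ and $y\ge2q-e>i$. For the first and last steps we have $k\le2\Delta$ and $y-1\ge K-2\Delta\ge2i\Delta$. So we obtain a motif of the required type that accepts $\alpha_1$ and $\alpha_2$.

Suppose that it has an embedding in $\beta$. The distances between consecutive marked integers are cyclically $q,\ 2q-e,\ 2e,\ 2q-e$, and $2e<q<2q-e$. Moreover, $\beta[D+q-1]=1$. Hence the two 1's of the head lie either on the marks $\mathsf S,\mathsf A$ of some cell $Y_{z+1}$, or at positions $q$ and $2q$.

If the $v$th anchor is at offset $2q$ of a cell, then the $v$th choice is in the same cell. Its offset is in $[4q-e,4q]$ if $x_v=\mathsf F$, and in $[4q,4q+e]$ if $x_v=\mathsf T$.

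In the first situation this forces the offset $o(x_v)$. The next anchor is then within distance $e$ of offset $2q$ of the next cell, and so exactly there. By induction $R_x$ fits at $z$, contrary to Claim 2.

In the second situation the same induction forces all anchors, and all choices but the last, onto their own positions in $U$. The last choice then lies in $[u,u+e]$. It is followed in $\beta$ by 1, so the final 0 fails. Thus $\beta$ is rejected.

*Proof of (2).* Let $\Psi$ be unsatisfiable. Let $\pi$ have letters $\gamma_1,\dots,\gamma_r$ and embeddings $f$ in $\alpha_1$ and $g$ in $\alpha_2$. Put $\delta=g-f$, so that $\delta_0=\delta_{r+1}=0$. If $\gamma_t=1$, then $f_t\in U$. If $\gamma_t=0$, then $g_t$ is an unmarked position of $J$. Consequently
$$r+1\le(2N+1)+(w-4N)+1\le w.$$
We construct an embedding $h$ in $\beta$, starting from $h_0=-K-1$. The next claim carries a final sequence of 0's past the cells.

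**CLAIM 3.** Let $1\le p\le r$, and let all letters after $\gamma_p$ be 0. Suppose that $h_p>D+u$ and $f_p+cw\le h_p\le g_p$. Suppose also that

(a) $h_p\equiv g_p\pmod c$, or

(b) $\gamma_p=0$ and $h_p\le D+4w$.

Then $h_p$ can be continued by legal steps to $h_{r+1}=K+1$, with $\beta[h_t]=0$ for $p<t\le r$.

*Proof.* Let $y=g_p-h_p$. The numbers $-\partial\delta_{r+1},\dots,-\partial\delta_{p+1}$ have sum $\delta_p\ge y+cw$, and there are at most $w$ of them. Lemma 2 gives $0=\sigma_{r+1}\le\dots\le\sigma_p=y$ satisfying (2). Put $h_t=g_t-\sigma_t$. The steps are legal, and hence $h_t>D+u$ for $t\geq p$.

Let $p<t\le r$. If $c$ divides $\sigma_t$, then $h_t$ is unmarked. Otherwise (a) fails, so (b) holds, and $\sigma_p-\sigma_t<c$. Since $g_p,g_t\in J$, we get $h_t<h_p+w+c\le E$. In both cases $\beta[h_t]=0$ by (3). □

If no letter is 1, then $g$ is an embedding in $\beta$. We may therefore assume that some letter is 1, and also that $f$ is not an embedding in $\beta$. The strings $\alpha_1$ and $\beta$ differ only within $[u+1,E']$, so some $f_t$ lies in this interval. Let $p$ be the first index with $f_p>u$. Then
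$$p\le r,\qquad f_p\le E',\qquad\gamma_p=\dots=\gamma_r=0.$$

*Case 1.* $\gamma_1=0$. Both $g_1$ and $g_r$ are in $J$, so $g_t\in J$ for all letters. Let $R$ be the set of pairs $(v,\mu)$ such that $g$ places a letter 1 at $\Delta+(v-1)c+o(\mu)$. We have $|R|\le|U|=2N+1$. By Claim 2, $R$ fits at some $z$.

Let $p'$ be the index of the last letter 1, and put
$$h_t=g_t-\Delta+E+zc\qquad(1\le t\le p').$$
The 1's match because $R$ fits, and the 0's match by (3). Step 1 is legal since $f_1\le u<h_1\le g_1$. Steps $2,\dots,p'$ equal those of $g$. Finally, $E<h_{p'}\le g_{p'}$ and $E\ge\max(D+u,\ f_{p'}+cw)$. So Claim 3(a), applied at $p'$, completes the embedding.

*Case 2.* $\gamma_1=1$. Let $s$ be the index of the first letter 0, so that $2\le s\le p$. We set $h_t=f_t+\lambda_t$ for $t\le p$, where $\lambda_0=0$ and the other shifts are chosen as follows.

- If $f_p\le4w$, let $\lambda_p=D$. Otherwise let $\lambda_p$ be the integer with $D-w-c<\lambda_p\le D-w$ and $\lambda_p\equiv\delta_p\pmod c$.
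- For $s\le t<p$, let $\lambda_t=D$.
- If $\delta_1\ge D$, let $\lambda_t=\lambda_s$ for $1\le t<s$. Otherwise obtain $0=\lambda_1\le\dots\le\lambda_s$ from Lemma 2, applied to $\partial\delta_2,\dots,\partial\delta_s$ and $y=\lambda_s$.

Lemma 2 applies in the last item because $g_s>\Delta$ and $f_s\le E'$ give
$$\delta_s-\delta_1>\Delta-E'-D\ge2D\ge\lambda_s+cw.$$

Steps $1,\dots,p$ satisfy (1), except for step $p$ when $s<p$ and $f_p>4w$. In that situation $\partial f_p>3w$ and $0<D-\lambda_p<2w$, so $w<\partial h_p<\partial f_p$. Also $\partial g_p\le g_p-g_s<w$. Thus this step is legal too.

We next check the letters. For $1\le t<s$ we have $\gamma_t=1$ and $f_t\in U$. The shift $\lambda_t$ lies in $[w,D-w]$ or is a multiple of $c$ in $[0,D]$. There are three possibilities.

- If $\lambda_t\in[w,D-w]$, then $h_t$ lies in the run $[u,D+q]$.
- If $c$ divides $\lambda_t$ and $f_t\ne q$, then $h_t\in[2q,D+u]$ has residue $2q$ or $4q$ modulo $c$. All such positions carry 1 in $\beta$.
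- If $f_t=q$ and $\lambda_t\notin[w,D-w]$, then $t=1$. Since $\lambda_1\in\{0,\lambda_s\}$, we have $\lambda_1\in\{0,D\}$, and again $\beta[h_t]=1$.

For $s\le t<p$ we have $q<f_t\le u$, so $\beta[f_t+D]=\alpha_1[f_t]=\gamma_t$.

It remains to consider $p$. Both choices of $\lambda_p$ give $h_p>D+u$. The first gives $h_p\le D+4w$, and the second gives $h_p\equiv g_p\pmod c$. Hence $\beta[h_p]=0$ by (3). Furthermore, $\lambda_p\ge D-2w=cw$ and $h_p\le E'+D<g_p$. So Claim 3 completes the embedding.

In both cases $\pi$ accepts $\beta$ by Lemma 1. This proves Theorem 1. □

By the sparsification lemma [4], the Exponential Time Hypothesis (ETH) implies that 3SAT with $\ell$ clauses cannot be solved in time $2^{o(\ell)}$. Taking $S=\{(\alpha_1,\beta),(\alpha_2,\beta)\}$ and using Proposition 1, we obtain the following classification.

**Corollary 1** *Fix a standard type $\Omega$ and an integer $m\ge2$.*

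*(1) If $\Omega$ has no flexible gap, the BCM problem for $\Omega$ on at most $m$ pairs is solvable in polynomial time.*

*(2) If $\Omega$ has a flexible gap, this problem is NP-hard. It is already NP-hard to decide whether a motif of type $\Omega$ accepts two given strings in $\{0,1\}^n$ and rejects a third. Under ETH, this cannot be decided in time $2^{o(n/\log^2n)}$.*

For $\Omega_\infty$, the factorizations in Proposition 1(1) serve as certificates. So the problem on three strings is NP-complete, and it is solvable in time $4^n\mathrm{poly}(n)$. We also note that the proof of Theorem 1(2) uses only that each $I_t$ is an interval of positive integers. It remains valid if the PROSITE components $x(0,j)$ are admitted.

## 4 Approximation for $\Omega_\infty$ with a Fixed Number of Pairs

For any pair $(\alpha,\beta)$ in a sample, the motif spelling out $\alpha$ makes that pair good. This approximates the BCM problem on $m$ pairs within ratio $m$. Theorem 1 shows that the ratio is optimal for $m=2$ whenever a flexible gap is available, unless P = NP. For $\Omega_\infty$ the same is true for every $m$.

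**Theorem 2** *Fix $m\ge2$. Given a yes-no sample $S$ of $m$ pairs of binary strings, not necessarily of equal length, it is NP-hard to distinguish the following cases.*

*(1) Some motif $\pi$ of type $\Omega_\infty$ has $\mathrm{cost}(S,\pi)=m$.*

*(2) Every motif $\pi$ of type $\Omega_\infty$ has $\mathrm{cost}(S,\pi)\le1$.*

**Proof.** We reduce from VERTEX COVER. Let the graph have vertices $1,\dots,\nu$, and let the bound be $k$ with $1\le k<\nu$. For $1\le b\le m$, put
$$W_b=00\,V_1\,00\,V_2\cdots00\,V_m\,00,\qquad V_b=1^{2\nu+1},\quad V_a=1^{2k+1}\ \ (a\ne b).$$
These strings have a common length $w$. Position $2v$ of the long run $V_b$ represents vertex $v$. A *defect* of $W_b$ is either a single position holding 0, or the two positions representing the ends of an edge. Let $X_{b,1},\dots,X_{b,\theta}$ be the strings obtained from $W_b$ by complementing the symbols of one defect.

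Let $\alpha^{(1)}=1W_11$ and $\beta^{(1)}=1$. For $b=2,\dots,m$, define in turn
$$H_b=|\alpha^{(b-1)}|+1,\qquad Z_b=H_b^2,$$
$$\beta^{(b)}=1^{3Z_b}X_{b,1}1^{3Z_b}\cdots X_{b,\theta}1^{3Z_b},$$
$$L_b=H_b(|\beta^{(b)}|+1),\qquad\alpha^{(b)}=1^{L_b}W_b1^{L_b}.$$
Let $S=\{(\alpha^{(b)},\beta^{(b)})\mid1\le b\le m\}$. The lengths $|\alpha^{(b)}|$ increase with $b$, and $|\alpha^{(b)}|=O(\theta H_b^3)$. So $S$ has polynomial size for fixed $m$.

Suppose that $v_1<\dots<v_k$ is a vertex cover. Put $v_0=0$, $v_{k+1}=\nu+1$ and
$$G_t=\Sigma^{[1,\,2(v_{t+1}-v_t)-1]},\qquad\tau=G_0\,1\,G_1\,1\cdots1\,G_k,\qquad\pi=\Sigma^+\,00\,(\tau\,00)^m\,\Sigma^+.$$
The motif $\tau$ accepts $1^{2k+1}$ with all gaps shortest, and $1^{2\nu+1}$ with all gaps longest. Hence $\pi$ accepts every $\alpha^{(b)}$. It rejects $\beta^{(1)}$.

Suppose that $\pi$ accepts $\beta^{(b)}$ with $b\ge2$. The only occurrences of 00 in $\beta^{(b)}$ are the intact separators of the strings $X_{b,l}$. Since $\tau$ spans at most $2\nu+1<3Z_b$ symbols, all $m+1$ separators of $\pi$ are matched in a single $X_{b,l}$. Its defect must therefore be an edge. The $b$th copy of $\tau$ matches a factor of length $2\nu+1$, so its 1's are at positions $2v_1,\dots,2v_k$ of that factor. One of these positions represents an end of the edge and holds 0, a contradiction. Thus $\mathrm{cost}(S,\pi)=m$.

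Conversely, suppose that there is no vertex cover of size at most $k$. Let $\pi$ accept $\alpha^{(a)}$ and $\alpha^{(b)}$, where $a<b$, with embeddings $f$ and $g$, respectively. It suffices to show that $\pi$ accepts $\beta^{(b)}$.

**CLAIM 4.** Some defect of $W_b$ contains no position used by a letter under $g$.

*Proof.* Suppose otherwise. Then $g$ uses all $2m+2$ zeros of $\alpha^{(b)}$, and $f$ must map these letters in order onto the $2m+2$ zeros of $\alpha^{(a)}$. Consider the two zeros bordering the long run of $W_b$, together with the letters that $g$ places on vertex positions. Under $g$ they are pairwise at distance at least two, so no two of them are adjacent components of $\pi$. No component matches the empty string. Hence they are also pairwise at distance at least two under $f$.

Under $f$ the two bordering zeros are at distance $2k+2$, because $a\ne b$. So at most $k$ vertex positions are used. They meet every edge defect and thus form a vertex cover, a contradiction. □

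Let $X$ be the string $X_{b,l}$ of such a defect, and write $H,Z,L,\beta$ for $H_b,Z_b,L_b,\beta^{(b)}$. The motif has at most $H$ steps, every $\partial f_t$ is at most $H$, and $w<H$. Therefore the value
$$d_t=\min(\partial g_t,H)$$
is legal for step $t$, and $\sum_td_t\le Z$. Call step $t$ *long* if $\partial g_t\ge|\beta|+1$. Every value in $[H,|\beta|+1]$ is legal for a long step. By the choice of $L$, any sequence of steps over which $g$ advances by at least $L$ contains a long step.

*Case 1.* No letter lies in $W_b$ under $g$. Then all letters are 1. Choose a long step, give every other step the value $d_t$, and give the long step the remainder of $|\beta|+1$. This remainder is at least $H$. All letters lie within distance $Z$ of an end of $\beta$, so they match.

*Case 2.* The letters in $W_b$ are $\gamma_{t_1},\dots,\gamma_{t_2}$. Choose long steps $t'\le t_1$ and $t''>t_2$. Place $\gamma_{t_1},\dots,\gamma_{t_2}$ at the corresponding positions of the copy of $X$ in $\beta$, where they match by Claim 4. The steps between them equal $d_t$, since they are shorter than $H$. Give all remaining steps except $t'$ and $t''$ the value $d_t$ as well. Together with the two ends of $\beta$, this determines all positions.

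Letters with index below $t'$, or at least $t''$, lie within distance $Z$ of an end of $\beta$. Letters with index in $[t',t_1-1]$ lie to the left of $X$, because step $t_1$ then either equals $\partial g_{t_1}$ or equals $H>w$. They are within distance $Z$ of $X$. In the same way, letters with index in $[t_2+1,t''-1]$ lie to the right of $X$, within distance $Z$. All these letters are 1 and fall in runs $1^{3Z}$. Finally, $X$ has at least $3Z$ symbols on each side. So steps $t'$ and $t''$ have values in $[Z,|\beta|+1]$, which are legal.

By Lemma 1, $\pi$ accepts $\beta^{(b)}$. Hence no two pairs are good for the same motif. □

**Corollary 2** *Unless P = NP, for every fixed $m\ge2$ the best ratio achievable in polynomial time for the BCM problem for $\Omega_\infty$ on samples of $m$ pairs is exactly $m$. This remains true under the promise that some motif makes all pairs good.*

## 5 Conclusion

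We have located the boundary of the intractability found in [12] for samples of fixed size. A standard type is tractable if it has no flexible gap. Otherwise it is NP-hard on three binary strings of equal length, and under ETH it admits no algorithm with running time $2^{o(n/\log^2n)}$. For $\Omega_\infty$ on general samples, no guarantee in terms of the number of pairs improves on copying one positive string, unless P = NP.

Two questions remain. One is whether the factor $\log^2n$ can be removed from the lower bound. The other concerns Theorem 2, whose proof uses strings of very different lengths and gaps of unbounded flexibility. We have not determined whether it holds, for $m\ge3$, with strings of equal length or with a single kind of flexible gap.

## References

[1] Beneš, V.E., *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

[2] Day, J.D., Kosche, M., Manea, F. and Schmid, M.L., Subsequences with gap constraints: complexity bounds for matching and analysis problems, *Proc. ISAAC*, 2022; arXiv:2206.13896.

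[3] Fraser, C.B., Consistent subsequences and supersequences, *Theoret. Comput. Sci.* **165** (1996) 233–246.

[4] Impagliazzo, R., Paturi, R. and Zane, F., Which problems have strongly exponential complexity?, *J. Comput. System Sci.* **63** (2001) 512–530.

[5] Itsykson, D., Okhotin, A. and Oparin, V., Computational and proof complexity of partial string avoidability, *Proc. MFCS*, 2016, 51:1–51:13.

[6] Jiang, T. and Li, M., On the complexity of learning strings and sequences, *Proc. 4th Workshop on Computational Learning Theory*, 1991, 367–371.

[7] Manea, F. and Tiseanu, C., Hard counting problems for partial words, *Proc. LATA*, 2010.

[8] Michael, M., Nicolas, F. and Ukkonen, E., On the complexity of finding gapped motifs, arXiv:0802.0314, 2008.

[9] Miyano, S., Shinohara, A. and Shinohara, T., Which classes of elementary formal systems are polynomial-time learnable?, *Proc. Second Workshop on Algorithmic Learning Theory*, 1991, 139–150.

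[10] Polishchuk, A. and Spielman, D.A., Nearly-linear size holographic proofs, *Proc. 26th ACM Symposium on Theory of Computing*, 1994, 194–203.

[11] Shinohara, T., Polynomial time inference of extended regular pattern languages, *Lecture Notes in Computer Science* **147** (1983) 115–127.

[12] Tateishi, E., Maruyama, O. and Miyano, S., Extracting best consensus motifs from positive and negative examples, RIFIS-TR-CS-115, Kyushu University, 1995.

[13] *The space of fitting queries for temporal data examples*, arXiv:2612.18254, 2026.
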